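# Optimal Positioning of Several Non-Passing Mobile Service Units on a Line

Claude

*Autonomous unpublished manuscript*

#### Abstract

Carrizosa, Muñoz-Márquez and Puerto showed that one patrolling unit can be optimally positioned with respect to $m$ demand points on a line in expected linear time. We solve the problem for any number $p$ of units. Each unit is uniformly distributed on a segment of the same given length, the units may coordinate their movements but may not pass one another, and each call is answered by the nearest unit.

For every demand with finite mean, nothing is lost by moving the units in convoy. For $m$ sorted demand points, a deterministic algorithm finds an exact optimum with $O(m\log^2(2\min\{m,p\})+m\log 2p)$ arithmetic operations and comparisons, and returns the positions as a list of arithmetic progressions. The bound is linear for fixed $p$, and it is optimal for algebraic computation trees when $\log p\geqslant\log^2 m$.

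**Keywords:** location, patrolling, $p$-median, continuous demand, exact algorithms

## 1. Introduction

When service units are free to stand still, standing still is typically the best way to keep them close to a random demand, see [2,7,16]. A different location problem arises when patrolling is compulsory.

Carrizosa, Muñoz-Márquez and Puerto [8] studied it for one unit uniformly distributed on a segment of a line. They reduced it to finding a median of a smoothed demand, and solved it in expected time $O(m)$ for $m$ demand points. Their optimality equation is the multiplier equation of a continuous quadratic knapsack problem, so Brucker's algorithm [6] also gives a deterministic linear bound. The case of one unit is therefore settled.

Here we treat $p$ units which keep their order, such as cranes on one rail or cabins in one shaft. All segments have length $2l$, they may overlap, and a call goes to the unit which is nearest at that moment. We optimize both the segments and the joint distribution of the positions. Our main result (theorems 3 and 4) is that, for $m$ sorted demand points, an exact optimum can be found deterministically with

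$$
O\big(m\log^2(2\min\{m,p\})+m\log 2p\big)
$$

operations. Thus, after sorting, the linear bound of [8] holds for every fixed $p$, and at most a factor $O(\log^2 2p)$ is lost in general.

The algorithm solves the $p$-median problem on a line for an arbitrary piecewise constant density. That problem is not convex, and Cavalier and Sherali [9] gave an enumerative method for it. We know of no earlier exact algorithm with a polynomial bound when $p$ is part of the input. Ours is polynomial even when $p$ is written in binary.

Much more is known for static units and discrete demand. Hassin and Tamir [14] obtained time $O(pm)$. Such problems are shortest path problems with Monge costs and a prescribed number of links [1], which Chi and Lian [10] recently solved in $O(m\log m)$ time. These methods need a finite list of candidate districts. With moving units the districts vary continuously, since a demand point can be shared between units in any proportion.

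We borrow from [10] the scheme of merging blocks in pairs while maintaining a price per link. Its matrix searches have to be replaced by continuous nonconvex problems, whose size we make independent of $p$. These are solved by a recursion on conjugates of piecewise quadratic functions. Such recursions give quadratic time algorithms for related problems in [5,11], and we need a faster implementation.

Section 2 states the model and reduces it to a static one. Section 3 solves the auxiliary nonconvex problem. Section 4 gives the algorithm for discrete demand and a lower bound, and section 5 contains closing comments.

## 2. Optimal policies: Arbitrary demand

Let the demand $A$ be a real random variable with $\mathrm E|A|<\infty$. Fix $l>0$, and let $U$ be uniform on $[-l,l]$ and independent of $A$. A *policy* with *centers* $c_1,\dots,c_p$ is a random vector $Y=(Y_1,\dots,Y_p)$, independent of $A$, such that $Y_j$ is uniform on $[c_j-l,c_j+l]$ and $Y_1\leqslant\dots\leqslant Y_p$ almost surely. The problem is

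$$
\min_{Y}\ \mathrm E\min_{j}|Y_j-A|. \tag{P$_p$}
$$

For $p=1$ this is problem $(\mathrm P_=)$ of [8]. The *convoy* with centers $c_1\leqslant\dots\leqslant c_p$ is the policy $Y_j=c_j+U$.

**Lemma 1.** If $y_1\leqslant\dots\leqslant y_p$ and $a\in\mathbb R$, then

$$
\min_j|y_j-a|=\sum_{j=1}^p|y_j-a|-\sum_{j=1}^{p-1}\Big|\frac{y_j+y_{j+1}}2-a\Big|-\frac{y_p-y_1}2 .
$$

*Proof.* The sequence $d_j=|y_j-a|$ is first nonincreasing and then nondecreasing, so $\min_j d_j=\sum_j d_j-\sum_{j<p}\max\{d_j,d_{j+1}\}$. Moreover, $\max\{d_j,d_{j+1}\}=|(y_j+y_{j+1})/2-a|+(y_{j+1}-y_j)/2$. $\square$

The next theorem is a rearrangement inequality in the spirit of Lorentz [15]. It extends the reduction in [8].

**Theorem 1.** No policy is better than the convoy with the same centers. Hence $(\mathrm P_p)$ reduces to the $p$-median problem

$$
\min_{c_1\leqslant\dots\leqslant c_p}\ \mathrm E\min_j|c_j-X|,\qquad X=A-U. \tag{1}
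$$

*Proof.* Taking expectations shows that the centers of a policy are ordered. Write $Y_j=c_j+U_j$ and $t_j=(c_j+c_{j+1})/2$. Each pair $(U_j,A)$ is distributed as $(U,A)$, so the triangle inequality gives

$$
\mathrm E\Big|t_j+\frac{U_j+U_{j+1}}2-A\Big|\leqslant \mathrm E|t_j+U-A|,
$$

with equality for the convoy. These terms have a negative sign in lemma 1, and the expectations of the other terms depend only on the centers. $\square$

**Remark 1.** Let $G$ be the distribution function of $X$, and put $t_0=-\infty$, $t_p=+\infty$. An optimal center is a median of its district, that is, $2G(c_j)=G(t_{j-1})+G(t_j)$. For $p=1$ this condition is also sufficient [8, theorem 3]. For $p=2$ it is not.

**Example 1.** Let $l=1$, $p=2$, and let $A$ take the values $0$ and $2$ with probabilities $4/5$ and $1/5$. The equations of remark 1 have two solutions. The solution $(0,2)$ centers one unit at each demand point and costs $1/2$. The optimum is the other one, $(-3/8,7/8)$, which costs $37/80$.

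## 3. An auxiliary problem: Piecewise quadratic chains

We call a continuous function on an interval *piecewise quadratic* if the interval splits into finitely many closed intervals of positive length on which the function is a polynomial of degree at most two. The maximal such intervals are its *pieces*, their common endpoints are its *junctions*, and the sequence of polynomials is its *list*. The *curvature* of a polynomial is its second derivative.

A convex piecewise quadratic function on $\mathbb R$ is determined by its list. Indeed, the junction between consecutive polynomials $w,\tilde w$ is the unique root of $\tilde w-w$ at which $(\tilde w-w)'\geqslant0$.

Let $\varphi_1,\dots,\varphi_r$ be piecewise quadratic on compact intervals $J_1,\dots,J_r$, with $N$ pieces in total, and let $\omega_i>0$. We consider

$$
\min_{z_i\in J_i}\ \sum_{i=1}^r\varphi_i(z_i)-\sum_{i=1}^{r-1}\omega_iz_iz_{i+1}. \tag{C}
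$$

Rescaling the variables one after another, we may assume $\omega_i=1$. Define convex functions on $\mathbb R$ by

$$
W_1=0,\qquad W_{i+1}(y)=\max_{z\in J_i}\{yz-\varphi_i(z)+W_i(z)\}. \tag{2}
$$

The optimal value of (C) is $-W_{r+1}(0)$. Writing out every $W_i$ would be too slow. Instead, we attach to each piece a threshold which tells when it needs individual attention, like a certificate in a kinetic data structure [3], and we transform all other pieces in bulk.

Two elementary facts about the maximizers of $z\mapsto yz-V(z)$ will be used.

- **(F1)** If $y<y'$, every maximizer for $y$ is at most every maximizer for $y'$.
- **(F2)** An interior point $z$ with $V'_-(z)\geqslant V'_+(z)$ is a maximizer for at most one $y$. This applies if, near $z$, $V$ is a polynomial minus a convex function.

For a polynomial $\varphi$ of degree at most two and curvature $\kappa$, put

$$
T_\varphi Z(y)=\sup_{z\in\mathbb R}\{yz-\varphi(z)+Z(z)\}. \tag{3}
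$$

The map $T_\varphi$ is injective on polynomials of curvature $\alpha<\kappa$, and it sends them to polynomials of curvature $1/(\kappa-\alpha)$.

A *triple* is a convex piecewise quadratic function $Z$ on $\mathbb R$ with exactly three pieces. Its *threshold* is

$$
\theta(Z)=\inf_{z_0}\ \sup_{z\neq z_0}\ \frac{2\,[Z(z)-Z(z_0)-Z'(z_0)(z-z_0)]}{(z-z_0)^2},
$$

where $z_0$ ranges over the interior of the middle piece. It is finite. Letting $z$ tend to $z_0$ and to $\pm\infty$ shows that it is at least each of the three curvatures.

**Lemma 2.** Let $Z$ be a triple with list $(w_1,w_2,w_3)$, and let the curvature $\kappa$ of $\varphi$ exceed those of $w_1,w_2,w_3$. The following are equivalent:

1. $\kappa>\theta(Z)$.
2. For all $y$ in some open interval, (3) has a maximizer in the interior of the middle piece.
3. $T_\varphi Z$ is a triple.

If they hold, then $T_\varphi Z$ has list $(T_\varphi w_1,T_\varphi w_2,T_\varphi w_3)$, and for $y$ interior to its $i$th piece all maximizers lie in the $i$th piece of $Z$. Moreover,

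$$
\theta(T_\varphi Z)=\frac1{\kappa-\theta(Z)}. \tag{4}
$$

*Proof.* The function $V=\varphi-Z$ grows quadratically, so maximizers exist and tend to $\pm\infty$ with $y$. Let $y_1$ be the supremum of the $y$ having a maximizer in the first piece, and $y_2$ the infimum of those having one in the third. By (F1), $y_1\leqslant y_2$. All maximizers lie in the first piece for $y<y_1$, in the interior of the second for $y_1<y<y_2$, and in the third for $y>y_2$.

An interior maximizer is a stationary point of a strictly concave quadratic. By (F2) and continuity, $T_\varphi Z$ therefore equals $T_\varphi w_1,T_\varphi w_2,T_\varphi w_3$ on these three ranges. So statements 2 and 3 both mean that $y_1<y_2$.

Statement 1 means that, for some $z_0$ interior to the middle piece and some $\varepsilon>0$,

$$
V(z)-V(z_0)-V'(z_0)(z-z_0)\geqslant\varepsilon(z-z_0)^2\qquad\forall z. \tag{5}
$$

If (5) holds, every maximizer for $y$ is within $|y-V'(z_0)|/\varepsilon$ of $z_0$, which gives statement 2. Conversely, let $y_1<y<y_2$. The maximizer $z_0$ is unique, since $V$ is strictly convex on the middle piece. The left side of (5) divided by $(z-z_0)^2$ is then positive, continuous, constant near $z_0$, and has positive limits at $\pm\infty$. Hence (5) holds.

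For (4) we may assume $\varphi(z)=\kappa z^2/2$, because an affine term only translates the graph of $T_\varphi Z$. Write $T_\kappa$ for this map. For $\kappa'>0$, exchanging the two suprema gives

$$
T_{\kappa'}T_\kappa Z(x)=\frac{x^2}{2\kappa'}+T_{\kappa-1/\kappa'}Z\Big(\frac x{\kappa'}\Big).
$$

Also, $\kappa'$ exceeds the curvatures of $T_\kappa Z$ if and only if $\kappa-1/\kappa'$ exceeds those of $Z$. By the equivalence of statements 1 and 3, $\kappa'>\theta(T_\kappa Z)$ if and only if $\kappa-1/\kappa'>\theta(Z)$. This is (4). $\square$

We now examine one stage of (2). Write $\varphi,J,W,W^+$ for $\varphi_i,J_i,W_i,W_{i+1}$. Suppose that $W$ is piecewise quadratic with $|W|$ pieces, and put $V=\varphi-W$. Let $\varphi$ have $\nu$ pieces, and call their $\nu+1$ endpoints *knots*. The knots and the junctions of $W$ cut $J$ into closed *cells*. On a cell $C$, let $w_C$ be the polynomial of $W$, and let $T$ be the map (3) for the polynomial of $\varphi$. Then

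$$
W^+=\max_C V_C^*,\qquad V_C^*(y)=\max_{z\in C}\{yz-V(z)\}.
$$

The function $V_C^*$ has two affine pieces whose slopes are the endpoints of $C$. If $V$ is strictly convex on $C$, they are separated by a piece equal to $Tw_C$.

If $B$ precedes $C$, then $V_C^*-V_B^*$ is nondecreasing and runs from $-\infty$ to $+\infty$. Let $\sigma(B,C)$ be its smallest zero. As in Graham's scan [13], we apply the following rule for as long as possible, in any order.

> *Deletion rule.* If $B,C,D$ are consecutive remaining cells and $\sigma(B,C)\geqslant\sigma(C,D)$, delete $C$.

In this situation $V_C^*\leqslant\max\{V_B^*,V_D^*\}$, so the maximum is preserved. At the end the values $\sigma$ increase, and $W^+=V_C^*$ on the *range* $[\sigma(B,C),\sigma(C,D)]$ of each remaining cell $C$. The first and last ranges are unbounded. In particular, $W^+$ is piecewise quadratic.

A cell *survives* if it remains and the non-affine piece of $V_C^*$ meets its range in an interval of positive length. Let $d$ be the number of cells that do not survive plus the number of pieces of $W$ that contain no cell.

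Suppose that a cell $C$ and its two original neighbors contain no knot. Their three polynomials form the list of a triple $Z_C$, and $\varphi$ is a single polynomial on the three cells, of curvature $\kappa$. We call $C$ *regular* if, in addition, $\theta(Z_C)<\kappa$. All other cells are *irregular*.

**Lemma 3.**

(a) $|W^+|\leqslant|W|+2\nu-d$.

(b) There are $O(\nu+d)$ irregular cells.

(c) If $B,C,D$ are originally consecutive and regular, then $\sigma(B,C)<\sigma(C,D)$, and $V_C^*=Tw_C$ between these values.

*Proof.* (a) Each surviving cell gives at most one non-affine piece of $W^+$. The affine pieces have distinct slopes, and each slope is a maximizer for an interval of values of $y$. By (F2) it is a knot, so there are at most $\nu+1$ affine pieces. Finally, at most $|W|+\nu-1-d$ cells survive.

(b) It suffices to show that $C$ is regular if $B,C,D$ are originally consecutive, contain no knot, and all survive. In that case $\kappa$ exceeds the three curvatures. There are also an open interval $S$ and values $y_-,y_+$, below and above $S$ respectively, with the following property: $y_-$, each $y\in S$, and $y_+$ have maximizers $z_-$, $z(y)$, $z_+$ over $J$ in the interiors of $B$, $C$, $D$.

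Let $\tilde V$ be the polynomial of $\varphi$ on these cells minus $Z_C$. Then $\tilde V=V$ on $[z_-,z_+]$, while $\tilde V'\leqslant y_-$ to the left of $z_-$ and $\tilde V'\geqslant y_+$ to the right of $z_+$. So, for $y\in S$, the point $z(y)$ maximizes $yz-\tilde V(z)$ over $\mathbb R$. Lemma 2 gives $\theta(Z_C)<\kappa$.

(c) The triples $TZ_B$ and $TZ_C$ share the consecutive polynomials $Tw_B,Tw_C$, and hence their junction $y^*$. By lemma 2, $V_B^*=Tw_B$ on the middle piece of $TZ_B$, which ends at $y^*$. Likewise $V_C^*=Tw_C$ on the middle piece of $TZ_C$, which starts at $y^*$. Thus $V_B^*(y^*)=V_C^*(y^*)$.

For $y$ slightly below $y^*$, with at most one exception, lemma 2 and (F2) give $V_B^*(y)=TZ_C(y)>V_C^*(y)$. Hence $\sigma(B,C)=y^*$. The same argument for $C,D$ shows that $\sigma(C,D)$ is the other junction of $TZ_C$. $\square$

By *operations* we mean arithmetic operations, comparisons and the usual handling of indices and pointers.

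**Theorem 2.** Problem (C) can be solved with $O(N\log 2r)$ operations. For rational data, all numbers computed have polynomial length.

*Proof.* By lemma 3(a), the sum of $\nu+d$ over all stages is $O(N)$. We show that a stage takes $O((\nu+d)\log2r+N/r)$ operations, amortized over the stages.

*Polynomials.* Represent $\alpha z^2/2+\beta z+\gamma$ by the vector $(1,\alpha,\beta,\gamma,\Delta)$, up to a nonzero factor, where $\Delta=\beta^2/2-\alpha\gamma$. Subtraction from a fixed polynomial acts linearly on this vector. For $\alpha>0$, conjugation sends it to $(\alpha,1,-\beta,\Delta,\gamma)$. Hence any composition of maps $T$ is represented by one $5\times5$ matrix.

*Records.* For each piece of $W$ we keep a record containing its polynomial and those of its neighbors. The record determines the endpoints of the piece and a threshold, taken as $+\infty$ for the first and last pieces.

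Junctions, thresholds and the values $\sigma$ are never evaluated. Each comparison involving them is one of finitely many first-order statements about a bounded number of coefficients and knots. By the Tarski–Seidenberg theorem [4], such a statement is equivalent to a fixed Boolean combination of polynomial inequalities, so it takes $O(1)$ operations.

*Trees.* The records are stored in order at the leaves of a sequence of balanced search trees, each with at most $2r$ leaves. A tree exceeding this size is rebuilt as two halves, which happens only after $r$ insertions into it. There will be $O(N)$ insertions. Hence only $O(N/r)$ trees are created, at total cost $O(N)$.

Each node stores a pending matrix for its descendants, a copy of its last record, and a copy of a record of largest threshold below it. Pending matrices are pushed down along every access path. Suppose that $T$ is applied to a subtree whose thresholds are all below $\kappa$. By (4) their order is preserved, so it is enough to update the matrix and the two copies at the root of that subtree.

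Consequently, accessing, inserting or deleting a record takes $O(\log2r)$ operations. Within one tree, the same bound holds for locating an abscissa, for applying $T$ to a run of records with thresholds below $\kappa$, and for finding the next record with threshold at least $\kappa$. A whole tree is skipped or transformed in constant time.

*A stage.* We proceed as follows.

1. Locate the knots, remove the pieces containing no cell, and divide those cut by knots. The records now correspond to cells.
2. Within each piece of $\varphi$, list the records whose threshold is at least its curvature. Together with the cells at or next to a knot, these are the irregular cells. Mark them and their neighbors.
3. Test the deletion rule on every marked cell that has two neighbors. After a deletion, mark both neighbors and test them again.
4. Apply $T$ to each maximal run of unmarked records.
5. Replace each remaining marked cell by the at most three polynomials of $V_C^*$ on its range. Merge equal consecutive polynomials, and rewrite the affected records and their neighbors.

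After step 3, an unmarked cell still has its original neighbors, and all three are regular. By lemma 3(c) it cannot be deleted, and it contributes exactly $Tw_C$ to $W^+$. So the stage is correct.

By lemma 3(b), and because deleted cells do not survive, there are $O(\nu+d)$ individual accesses, insertions and runs. Steps 1, 2 and 4 also need one pass each over the roots. This proves the bound for a stage.

*The solution.* Put $z_{r+1}=0$. For $i=r,\dots,1$, let $z_i$ be the right derivative of $W_{i+1}$ at $z_{i+1}$. This is the largest maximizer in (2), so $(z_1,\dots,z_r)$ is optimal. The functions $W_{i+1}$ are recovered by undoing the recorded changes to memory, within the same time bound.

Finally, each stored polynomial arises from $0$ by at most $r$ maps. Each is either a map $T$ or the map sending $w$ to $y\mapsto yz_0-\varphi(z_0)+w(z_0)$ for a knot $z_0$. Both are given by matrices whose entries are fixed polynomials in the data. Products of at most $r$ such matrices have polynomial length, and so do the $z_i$. $\square$

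## 4. Optimal policies: Discrete demand

Let $A$ take the values $x_1<\dots<x_m$ with positive probabilities $\pi_1,\dots,\pi_m$. The density of $X=A-U$ is a positive constant on each of $n\leqslant2m-1$ maximal intervals, and zero elsewhere. These intervals are found with $O(m)$ operations by merging the sequences $x_i-l$ and $x_i+l$. The algorithm uses nothing else about $X$.

Let $Q(u)=\min\{x:G(x)\geqslant u\}$ for $0<u\leqslant1$, let $Q(0)=Q(0^+)$, and put

$$
\Lambda(u)=\int_0^uQ(t)\,\mathrm dt,\qquad \Psi(c)=\int_0^1\max\{c-Q(t),0\}\,\mathrm dt .
$$

Both functions are piecewise quadratic and are computed with $O(n)$ operations. The function $\Lambda$ is strictly convex and has $n$ pieces. Define

$$
e(u,v)=\Lambda(u)+\Lambda(v)-2\Lambda\Big(\frac{u+v}2\Big)\geqslant 0.
$$

For $u\leqslant v$ this equals $\min_c\int_u^v|Q(t)-c|\,\mathrm dt$, the cost of serving the demand between the quantiles $u$ and $v$ from one center. Since $\Psi(c)\geqslant ct-\Lambda(t)$, with equality at $c=Q(t)$, we also have, for all $u,v$,

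$$
e(u,v)=\min_c\{\Lambda(u)+\Lambda(v)+2\Psi(c)-cu-cv\}. \tag{6}
$$

Both minima are attained at $c=Q((u+v)/2)$. Strict convexity of $\Lambda$ gives

$$
e(u,v)+e(u',v')<e(u,v')+e(u',v)\qquad\text{if }u<u',\ v<v'. \tag{7}
$$

A *block* is a union $[a,b]$ of consecutive pieces of $\Lambda$, and their number is its *size*. A *$k$-path* on the block is a sequence $P=(u_0,\dots,u_k)$ in $[a,b]$ with $u_0=a$ and $u_k=b$. It has $k$ *links* and cost $e(P)=\sum_j e(u_{j-1},u_j)$. We put $u_j=a$ for $j<0$ and $u_j=b$ for $j>k$.

Let $f_k$ be the least cost of a $k$-path on the block, and let $g_k=f_k-f_{k+1}$ and $g_0=+\infty$. A $k'$-path $(v_j)$ is *close* to $P$ if $|k'-k|\leqslant1$ and $u_{j-1}\leqslant v_j\leqslant u_{j+1}$ for $0<j<k'$.

Lemmas 4 and 6 adapt exchange arguments known for finite Monge graphs [1,10].

**Lemma 4.**

(a) Optimal $k$-paths are strictly increasing, and $g_1\geqslant g_2\geqslant\dots>0$.

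(b) If $P$ is an optimal $k$-path and $k'=k\pm1\geqslant1$, then some optimal $k'$-path is close to $P$.

*Proof.* By (7) with $u'=v$, subdividing an increasing link strictly lowers the cost. Hence $g_k>0$. Replacing each vertex by the maximum of the vertices up to it raises the cost of no link. If $u_{j-1}\geqslant u_j$, this produces a link of length zero. Removing that link and subdividing another gives a cheaper $k$-path. So optimal paths are strictly increasing.

Say that a sequence *occupies* $[i,j]$ if it equals $a$ up to index $i$ and $b$ from index $j$ on. It is then a shifted $(j-i)$-path. If $P$ and $R$ occupy $[i,j]$ and $[i',j']$, their termwise minimum $P\wedge R$ occupies $[\max\{i,i'\},\max\{j,j'\}]$, and their maximum $P\vee R$ occupies $[\min\{i,i'\},\min\{j,j'\}]$. By (7),

$$
e(P\wedge R)+e(P\vee R)\leqslant e(P)+e(R). \tag{8}
$$

Optimal paths occupying $[1,k]$ and $[0,k+1]$ give $2f_k\leqslant f_{k-1}+f_{k+1}$, which completes (a).

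For (b), let $R$ be an optimal $k'$-path occupying $[0,k']$. If $k'=k+1$, take its minimum with $P$, and then the maximum with $P$ shifted to $[1,k+1]$. If $k'=k-1$, take its maximum with $P$, and then the minimum with $P$ shifted to $[-1,k-1]$. Each time, the left side of (8) involves one $k$-path and one $k'$-path, so both are optimal. The resulting $j$th vertex lies in $[u_{j-1},u_j]$ in the first case and in $[u_j,u_{j+1}]$ in the second. $\square$

**Lemma 5.** If $(u_j)$ is an optimal $p$-path on $[0,1]$, then the centers $c_j=Q((u_{j-1}+u_j)/2)$ solve (1).

*Proof.* The objective of (1) is $\int_0^1\min_j|c_j-Q(t)|\,\mathrm dt$. For any ordered centers, allocation to the nearest one cuts $[0,1]$ into $p$ consecutive intervals, possibly degenerate. So the objective is at least $f_p$. For the stated centers, allocating $[u_{j-1},u_j]$ to $c_j$ costs $f_p$. $\square$

Given a price $\lambda>0$, a path is *$\lambda$-optimal* if it minimizes the penalized cost $e(P)+\lambda k$ among all paths on its block, with any number $k$ of links. By lemma 4(a), an optimal $k$-path is $\lambda$-optimal if and only if

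$$
g_k\leqslant\lambda\leqslant g_{k-1}. \tag{9}
$$

In the finite case, merging two blocks changes the number of links by at most one [10, lemma 4.6]. We also need to know where the new vertices lie.

**Lemma 6.** Let $P$ be the concatenation of $\lambda$-optimal paths $P_1,P_2$ on blocks $[a,t]$ and $[t,b]$. Then some $\lambda$-optimal path on $[a,b]$ is close to $P$.

*Proof.* Let $R=(v_j)$ be $\lambda$-optimal on $[a,b]$. Let $a'$ be the last common vertex of $P$ and $R$ in $[a,t]$, and $b'$ the first in $[t,b]$. The parts of $P$ before $a'$ and after $b'$ have penalized cost no greater than those of $R$, since otherwise $P_1$ or $P_2$ could be improved. We may therefore assume that $R$ agrees with $P$ outside $(a',b')$.

Suppose that one of two links $[u_j,u_{j+1}]$ of $P_1$ and $[v_i,v_{i+1}]$ of $R$ lies in the interior of the other. Form the paths

$$
(v_0,\dots,v_i,u_{j+1},\dots,t),\qquad(u_0,\dots,u_j,v_{i+1},\dots,b)
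$$

on $[a,t]$ and $[a,b]$. Together they have as many links as $P_1$ and $R$, and by (7) they cost less, a contradiction. The same holds for $P_2$, by symmetry.

It follows that the vertices of $P$ and $R$ in $(a',b')$, which are distinct, alternate. So, for every $x$, the numbers of their vertices in $[a,x]$ differ by at most one. Taking $x=b$, $x=v_j$ and $x=u_{j+1}$ shows that $R$ is close to $P$. $\square$

A path may have far more links than its block has pieces, so we store it compactly. A *short description* of a $k$-path on a block of size $s$ is a list of at most $4s$ pairs $(j,u_j)$, including those with $j=0$ and $j=k$. Whenever consecutive listed indices differ by more than one, their vertices must lie in one piece of $\Lambda$, and the intermediate vertices must be equally spaced.

**Lemma 7.** Let $P$ be a strictly increasing $k$-path on a block of size $s$, given by a short description. Let $k'\geqslant1$ and $|k'-k|\leqslant1$. With $O(s\log(2\min\{s,k\}))$ operations one can find a short description, and the cost, of a $k'$-path which costs no more than any $k'$-path close to $P$.

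*Proof.* For $0<j<k'$, let $I_j$ be the smallest block containing $[u_{j-1},u_{j+1}]$. Put $I_0=\{a\}$ and $I_{k'}=\{b\}$. We minimize the cost over all paths with $v_j\in I_j$.

Call $j$ *free* if $0<j<k'$ and $[u_{j-2},u_{j+2}]$ lies in one piece of $\Lambda$. That piece then equals $I_j$ and contains $I_{j-1}$ and $I_{j+1}$. Each of the $s-1$ junctions inside the block belongs to at most four intervals $(u_{j-2},u_{j+2})$. So at most $\min\{k'+1,4s\}$ indices are not free. They lie within distance two of listed indices, and one scan finds them and their intervals $I_j$ with $O(s)$ operations.

Let $i$ and $i+h$ be consecutive non-free indices.

- If $h\geqslant2$, all of $v_i,\dots,v_{i+h}$ lie in one piece, of curvature $q>0$, where $e(u,v)=q(v-u)^2/4$. Equal spacing is feasible and optimal. We eliminate the free variables and replace the $h$ links by the term $q(v_{i+h}-v_i)^2/(4h)$.
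- If $h=1$, let $[a',b']$ be the smallest block containing $[u_{i-1},u_{i+2}]$. It contains $I_i$ and $I_{i+1}$. We express the link by (6), with a new variable $c\in[Q(a'),Q(b')]$ placed between $v_i$ and $v_{i+1}$. On this interval $\Psi$ has at most twice as many pieces as $\Lambda$ has on $[a',b']$.

Substitute the constants $v_0$ and $v_{k'}$. If any variable is left, we have an instance of (C) with $r=O(\min\{s,k\})$. Each junction of $\Lambda$ is interior to a bounded number of the blocks used, so $N=O(s)$. Theorem 2 applies, and the non-free indices give a short description of the solution. $\square$

Table 1 shows the algorithm, whose step 1 follows the merging scheme of [10]. Each block carries an optimal path with some number $k$ of links. To *prepare* a block is to compute optimal paths with $k+1$ and (if $k>1$) $k-1$ links, by lemmas 4(b) and 7, and to update its keys $g_k$ and $g_{k-1}$ in two priority queues.

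**Table 1.** Deterministic algorithm for $p$ units.

> **Step 0: Initialization**
>
> Put $\tau=\min\{n,p\}$. Divide $[0,1]$ into $\tau$ blocks of size at most $\lceil n/\tau\rceil$.
>
> If $p\leqslant n$, give each block one link, and let $\lambda$ be the largest of their values $g_1$.
>
> If $p>n$, each block $[a,b]$ is one piece, so $g_k=e(a,b)/(k(k+1))$. Let $\lambda$ be the $(p-n+1)$th largest of these numbers, over all blocks and $1\leqslant k\leqslant p$. Select the $p-n$ largest, breaking ties arbitrarily. Give each block an equally spaced path with one link more than it has selected numbers.
>
> Prepare all blocks.
>
> **Step 1: Merging**
>
> While there is more than one block, pair consecutive blocks, leaving out the last one if necessary. For each pair in turn:
>
> 1. Merge the blocks and concatenate their paths into a $k$-path. Apply lemma 7 with $k'=k-1,k,k+1$, keep a result of least penalized cost, and prepare the new block.
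> 2. If the total number of links is $p-1$, choose a block with largest $g_k$. Set $\lambda\leftarrow g_k$, adopt its $(k+1)$-path, and prepare it.
> 3. If the total number of links is $p+1$, choose a block with smallest $g_{k-1}$. Set $\lambda\leftarrow g_{k-1}$, adopt its $(k-1)$-path, and prepare it.
>
> **Step 2: Output**
>
> Return the convoy with centers $c_j=Q((u_{j-1}+u_j)/2)$.

**Theorem 3.** For a discrete demand, the algorithm of table 1 returns an optimal policy for $(\mathrm P_p)$.

*Proof.* We show that after step 0, and after each pair is treated, all paths are $\lambda$-optimal and have $p$ links in total. After step 0 this follows from (9).

By lemmas 6 and 7, the path kept after a merger is $\lambda$-optimal, and the total number of links changes by at most one. Suppose that it becomes $p-1$. The new price is at least every $g_k$ and at most the old price, so (9) still holds in every block. In the chosen block $g_{k+1}\leqslant\lambda=g_k$, so its $(k+1)$-path is also $\lambda$-optimal.

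Suppose that the total becomes $p+1$. There are at most $p$ blocks, so one has $k\geqslant2$ and the new price is finite. It is at least the old price and at most every $g_{k-1}$. Again (9) is preserved, and the adopted path is $\lambda$-optimal.

At the end we have an optimal $p$-path on $[0,1]$. Lemma 5 and theorem 1 complete the proof. $\square$

**Theorem 4.** Given $m$ sorted demand points, $l>0$ and an integer $p\geqslant1$, the algorithm of table 1 solves $(\mathrm P_p)$ deterministically with

$$
O\big(m\log^2(2\min\{m,p\})+m\log2p\big)
$$

operations. It returns the centers as $O(\min\{m,p\})$ arithmetic progressions. For rational data the centers are rational, and the running time is polynomial in the input length, with $p$ written in binary.

*Proof.* Frederickson and Johnson [12] proved that the $K$th largest entry of $n$ sorted lists, whose entries are available in constant time, can be found deterministically in time $O(n+n\log(1+K/n))$. With one binary search per list, the selection in step 0 thus takes $O(n\log2p)$ operations.

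No path has more than $p+2$ links. Hence a call to lemma 7 on a block of size $s$, with the accompanying queue updates, takes $O(s\log2\tau)$ operations. The initial preparation therefore takes $O(n\log2\tau)$.

In the $i$th round of step 1 there are $O(\tau/2^i)$ pairs. Each causes a bounded number of calls, on blocks of size at most $2^i\lceil n/\tau\rceil$. So a round takes $O(n\log2\tau)$ operations. There are $\lceil\log_2\tau\rceil$ rounds and $n<2m$, which gives the bound.

The final path has $O(\tau)$ listed indices. Between consecutive ones the centers form an arithmetic progression, because $Q$ is affine inside each piece of $\Lambda$.

The instances of (C) in lemma 7 are built from the coefficients and piece endpoints of $\Lambda$ and $\Psi$, and from integers at most $p+2$. Earlier vertices serve only to choose among these data. So the lengths of the numbers do not accumulate from call to call, and the last assertion follows from theorem 2. $\square$

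**Remark 2.** Unsorted demand costs $O(m\log m)$ more operations, and listing the centers one by one costs $O(p)$ more. With $n$ in place of $m$, the bound of theorem 4 holds for the $p$-median problem of any density which is constant on each of $n$ sorted nonoverlapping intervals and zero elsewhere.

For large $p$ the bound cannot be improved. We consider algebraic computation trees, which use $+,-,\times,/$ and three-way sign tests. A progression is output as its first term, its number of terms and its step, the step being $0$ for a single term.

**Theorem 5.** Let $p\geqslant m\geqslant2$. An algebraic computation tree which returns optimal centers for $(\mathrm P_p)$ as a list of arithmetic progressions, for every demand on $m$ sorted points, has depth at least $\log_3\binom{p-1}{m-1}$. In particular, the complexity is $\Theta(m\log p)$ when $m\geqslant4$ and $\log_2p\geqslant(\log_2m)^2$.

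*Proof.* Take $l=1$ and $x_i=16p^2i$. Let $k=(k_1,\dots,k_m)$ be positive integers with sum $p$. Let $\pi$ be near the probability vector proportional to $(k_i^2)$, so that $\pi_i>1/(2p^2)$. By theorem 1, the centers of an optimal policy solve (1).

The optimal value is at most $1/2$. So each $x_i$ has a center within distance $4p^2$, and $[x_i-1,x_i+1]$ is served only by centers at distance less than $8p^2$ from $x_i$. If there are $k_i'$ such centers, the cost is at least $\sum_i\pi_i/(2k_i')$. Equality holds exactly when, for each $i$, they are the midpoints of $k_i'$ equal parts of that interval.

By the Cauchy–Schwarz inequality, $\sum_ik_i^2/k_i'\geqslant p$, with equality only for $k'=k$. Hence the optimal centers are unique and constant on an open subset $O_k$ of the simplex, and they differ for different $k$.

Each leaf of the tree is reached on a semialgebraic set, so some leaf is reached on an open subset of $O_k$. Its outputs are rational functions of $\pi$ with finitely many values on that subset, and are therefore constant. Different vectors $k$ thus need different leaves, and there are $\binom{p-1}{m-1}\geqslant(p/m)^{m-1}$ such vectors. In the stated range $p\geqslant m^2$, so the depth is $\Omega(m\log p)$, which matches theorem 4. $\square$

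## 5. Conclusions

For units which patrol segments of a common length without passing one another, the best coordination is a convoy, whatever the demand with finite mean. For a sorted discrete demand the best convoy can be computed exactly, in linear time for a fixed fleet and within a factor $O(\log^2 2p)$ of linear time in general. The number of operations is optimal for algebraic computation trees when $\log p\geqslant\log^2m$.

We have not determined whether the squared logarithm is needed for smaller $p$. Our results also do not cover units which may overtake, units which must move independently, or segments of different lengths. In particular, the equivalence in [8] between length exactly $2l$ and length at least $2l$ is not claimed for $p\geqslant2$.
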